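# On Matroid Parity Polytopes of Chvátal Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaparis, Letchford and Mourtos showed that, for a laminar matroid, one round of Chvátal–Gomory cuts turns the rank relaxation of the *matroid parity* (MP) problem into its integer hull. We ask which loopless matroids have this property for every choice of lines, where elements may also be paired with new coloops. We prove the following: (i) they are exactly the matroids with no $M(K_4-e)$ minor, and the answer is the same for split cuts; (ii) there are doubly exponentially many such matroids, and almost none of them is linear; (iii) for these matroids, separation and optimisation over the MP polytope take polynomial time, given an independence oracle; (iv) in any class of matroids closed under minors and direct sums, the Chvátal rank of the relaxation is either at most one or unbounded.

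## 1 Introduction

Edmonds' description of the matching polytope [8] shows that a single round of rounding can be enough to reach the integer hull of a natural relaxation. For the *matroid parity* problem, which contains both matching and matroid intersection, this fails in general. Kaparis, Letchford and Mourtos [16] proved that it remains true when the matroid is laminar. Here we determine exactly how far their theorem extends.

We first fix some notation. Let $M$ be a loopless matroid with ground set $F$ and rank function $r$, and let $\mathcal L$ be a partition of $F$ into pairs, called *lines*. A set of lines is *feasible* if its union is independent. The *MP polytope* $\mathscr P_{M,\mathcal L}$ is the convex hull of the incidence vectors of the feasible sets. For $y\in\mathbb R^{\mathcal L}$ and $S\subseteq F$, define the *slack*
$$\sigma_y(S)=r(S)-\sum_{\ell\in\mathcal L}|S\cap\ell|\,y_\ell .$$
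The *rank relaxation* $\mathscr P_0$ is given by the non-negativity and *projected rank* inequalities
$$y\ge 0,\qquad \sigma_y(S)\ge 0\quad \forall\, S\subseteq F. \tag{1}$$
Its integer hull is $\mathscr P_{M,\mathcal L}$.

An *instance over $M$* is obtained by adding any number of coloops to $M$, possibly none, and partitioning the resulting ground set into lines. Pairing an element with a new coloop simply allows it to be selected on its own. Our question is this: *for which $M$ does $\mathscr P_0$ have Chvátal rank at most one in every instance over $M$?*

As far as we know, the laminar matroids of [16] form the largest class for which this was known. Fife and Oxley [11] showed that the excluded minors for laminar matroids are an infinite sequence $Y_3,Y_4,\dots$, where $Y_k$ is the truncation to rank $k$ of the parallel connection of two $k$-element circuits. In particular, $Y_3=M(K_4-e)$ consists of two triangles with a common element. Excluded-minor theorems for Chvátal rank one exist for certain classes of matrices, notably those of Gerards and Schrijver [12] and Del Pia *et al.* [6], but these classes do not include the systems (1).

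On the algorithmic side, MP needs exponentially many calls to an independence oracle in general [15]. The weighted problem is polynomially solvable for gammoids [22] and for matroids given by a linear representation [14]. In the unweighted case, min-max formulae hold beyond linear matroids under conditions on double circuits [7, 18]. Lee *et al.* [17] showed that natural linear relaxations can have large integrality gaps.

We prove that only the first of the matroids $Y_k$ is an obstruction. More precisely: (i) every instance over $M$ has Chvátal rank at most one if and only if $M$ has no $Y_3$ minor, and the same holds for split rank; (ii) there are doubly exponentially many such matroids, almost all non-linear, so the algorithms of [14, 22] do not cover them; (iii) for these matroids, separation and weighted MP take oracle-polynomial time; (iv) direct sums of minors of $Y_3$ already have unbounded Chvátal rank. The main step is to show that, when there is no $Y_3$ minor, each objective function has its own laminar relaxation with the correct optimal value.

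Section 2 collects the background. Section 3 studies matroids with no $Y_3$ minor. Section 4 proves (i) and (ii), and Sections 5 and 6 prove (iii) and (iv), respectively.

## 2 Background

### 2.1 Matroids

Two sets *cross* if they intersect and neither contains the other. A family is *laminar* if no two of its members cross. A matroid is *laminar* if its independent sets can be defined by upper bounds on their intersections with the members of a laminar family.

We write $\operatorname{cl}$ for the closure operator of $M$. A non-empty set $S$ is *connected* if $M|S$ is connected. The union of two intersecting connected sets is connected. Since $M$ is loopless, the closure of a connected set is a connected flat.

For an independent set $I$ and an element $e\in\operatorname{cl}(I)\setminus I$, let $A_e(I)$ be the subset of $I$ that forms a circuit together with $e$. It is non-empty.

For $y\in\mathbb R^{\mathcal L}$, define $x^y\in\mathbb R^F$ by $x^y_e=y_\ell$ for $e\in\ell$. By Edmonds' description of the matroid polytope [9], $y\in\mathscr P_0$ if and only if $x^y$ is a convex combination of incidence vectors of independent sets.

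### 2.2 Cutting planes

Let $P$ be a rational polytope with integer hull $P_I$. Its *elementary closure* $P'$ is defined by the cuts $c\cdot y\le\lfloor\max_{z\in P}c\cdot z\rfloor$ for all integral $c$. Its *Chvátal rank* is the number of times this operation must be applied to reach $P_I$ [2].

The *split closure* of $P$ [4] is the intersection, over all integral $(\pi,\pi_0)$, of the sets
$$\operatorname{conv}\{y\in P:\ \pi\cdot y\le\pi_0\ \text{ or }\ \pi\cdot y\ge\pi_0+1\}.$$
It lies between $P_I$ and $P'$.

Call a family $\mathcal Q$ of subsets of $F$ *odd* if $r(\mathcal Q):=\sum_{T\in\mathcal Q}r(T)$ is odd. Put $m_\ell=\sum_{T\in\mathcal Q}|T\cap\ell|$. An odd family gives the *projected blossom* inequality
$$\sum_{\ell\in\mathcal L}\left\lfloor \frac{m_\ell}{2}\right\rfloor y_\ell\le\frac{r(\mathcal Q)-1}{2},$$
which is a $\{0,\frac12\}$-cut [1] for (1), and hence is valid for $\mathscr P_0'$. Writing $O(\mathcal Q)$ for the set of lines with $m_\ell$ odd, we can restate it as
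$$\sum_{T\in\mathcal Q}\sigma_y(T)+y(O(\mathcal Q))\ge 1. \tag{2}$$

We will use the following theorem of Edmonds and Johnson [10]. Let $A$ be a $\{0,\pm1\}$-matrix with at most two non-zero entries per column, and let $b$ be integral. Then the convex hull of the non-negative integral solutions of $A\xi=b$ is described by
$$A\xi=b,\qquad \xi\ge0,\qquad \xi(\delta(U))\ge1\ \text{ for each set $U$ of rows with $b(U)$ odd}. \tag{3}$$
Here $\delta(U)$ is the set of columns having exactly one non-zero entry in the rows of $U$.

### 2.3 Laminar relaxations

**Definition 1** *A family $\mathcal T$ of subsets of $F$ is 'admissible' if it is laminar, it contains all singletons, and its other members are connected flats of $M$.*

For such a family, let
$$X(\mathcal T)=\{y\in\mathbb Z_+^{\mathcal L}:\ \sigma_y(T)\ge0\ \ \forall\,T\in\mathcal T\}.$$
This is a set of 0–1 vectors containing every feasible solution. It is the solution set of an MP problem on a laminar matroid.

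The next proposition is the theorem of Kaparis *et al.* [16] in the form that we need. We include a proof, because it matters to us which sets occur in the cuts.

**Proposition 1** *If $\mathcal T$ is admissible, then $\operatorname{conv}X(\mathcal T)$ is described by $y\ge0$, the inequalities $\sigma_y(T)\ge0$ for $T\in\mathcal T$, and the inequalities (2) for odd $\mathcal Q\subseteq\mathcal T$. Given $y\in\mathscr P_0$, these last inequalities can be separated by one minimum odd cut computation.*

**Proof.** Introduce variables $s_T=\sigma_y(T)$ for $T\in\mathcal T$. Each non-singleton $T\in\mathcal T$ is partitioned by its set $\chi(T)$ of children. The equations defining $s$ are therefore equivalent to
$$
\begin{aligned}
s_{\{e\}}+y_\ell&=1 && (e\in\ell\in\mathcal L),\\
s_T-\sum_{R\in\chi(T)}s_R&=r(T)-\sum_{R\in\chi(T)}r(R) && (T\in\mathcal T,\ |T|\ge2).
\end{aligned}
$$
Each variable occurs at most twice, with coefficient $\pm1$, so (3) applies.

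Form a tree on $\mathcal T$ and an extra root by joining each set to its parent, and each maximal set to the root. Associate $s_T$ with the edge above $T$. For each line $\ell=\{e,f\}$, add an edge between $\{e\}$ and $\{f\}$, associated with $y_\ell$. Then $\delta(U)$, for $U\subseteq\mathcal T$, is a cut in this graph.

Let $\mathcal Q$ consist of the sets $T$ for which the edge above $T$ lies in $\delta(U)$. The map $U\mapsto\mathcal Q$ is a bijection on the subfamilies of $\mathcal T$, and $b(U)\equiv r(\mathcal Q)\pmod 2$. Moreover, $\{e\}\in U$ exactly when $e$ lies in an odd number of members of $\mathcal Q$. So the lines in $\delta(U)$ are those of $O(\mathcal Q)$, and $\xi(\delta(U))\ge1$ is inequality (2).

For $y\in\mathscr P_0$, all edge values are non-negative. After giving the root the parity of $b(\mathcal T)$, we can apply the minimum odd cut algorithm of Padberg and Rao [20]. □

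## 3 Matroids with no $Y_3$ minor

We begin by showing that such a matroid looks laminar from each of its independent sets.

**Lemma 1** *Suppose that $M$ has no $Y_3$ minor, and let $I$ be independent. Then the sets $A_e(I)$, for $e\in\operatorname{cl}(I)\setminus I$, form a laminar family.*

**Proof.** Suppose that $A_e=A_e(I)$ and $A_f=A_f(I)$ cross. Choose $g\in A_e\cap A_f$, $a\in A_e\setminus A_f$ and $c\in A_f\setminus A_e$. Restrict $M$ to $I\cup\{e,f\}$ and contract $I\setminus\{a,c,g\}$. The result has five elements and rank three, and it has the triangles $\{e,a,g\}$ and $\{f,c,g\}$.

Each triangle is a flat, since otherwise its closure would contain two elements of the other triangle, and hence everything. Every other three-element set consists of two elements of one triangle and an element outside it, so it is a basis. This minor is therefore $Y_3$. □

**Lemma 2** *Suppose that $M$ has no $Y_3$ minor. Let $I$ be independent and let $S$ be a connected flat with $|I\cap S|=r(S)$. Then $I\cap S$ is a singleton or equals $A_e(I)$ for some $e\in S\setminus I$.*

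**Proof.** The set $B=I\cap S$ is a basis of $S$. Suppose that $|B|\ge2$, so that $S\ne B$ by connectivity. The sets $A_e(I)$ with $e\in S\setminus B$ are contained in $B$. Let $A$ be a maximal one. By Lemma 1, each of the others lies in $A$ or in $B\setminus A$. Hence $S\subseteq\operatorname{cl}(A)\cup\operatorname{cl}(B\setminus A)$.

If $A\neq B$, then $S\cap\operatorname{cl}(A)$ and $S\setminus\operatorname{cl}(A)$ are non-empty and their ranks sum to at most $r(S)$. This contradicts connectivity. □

Connected flats can still cross, but only if submodularity is strict for them.

**Lemma 3** *If $M$ has no $Y_3$ minor, then*
$$r(S)+r(T)\ge r(S\cup T)+r(S\cap T)+1\quad\text{for all crossing connected flats } S,T. \tag{4}$$

**Proof.** Suppose that $S$ and $T$ are crossing connected flats with $r(S)+r(T)=r(S\cup T)+r(S\cap T)$. Extend a basis of $S\cap T$ to bases $B_S$ of $S$ and $B_T$ of $T$. The set $I=B_S\cup B_T$ spans $S\cup T$ and has $r(S\cup T)$ elements, so it is independent. Also, $I\cap S=B_S$ and $I\cap T=B_T$.

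The sets $B_S$ and $B_T$ intersect, because $M$ is loopless. Neither contains the other, because their closures are $S$ and $T$. Thus they cross, and neither is a singleton. By Lemma 2, both have the form $A_e(I)$, which contradicts Lemma 1. □

Since $r-\sigma_y$ is modular, (4) implies that
$$\sigma_y(S)+\sigma_y(T)\ge\sigma_y(S\cup T)+\sigma_y(S\cap T)+1 \tag{5}$$
for every $y$ and all crossing connected flats $S,T$. The usual uncrossing argument makes a violated set compatible with a laminar family of *tight* sets. The extra unit in (5) lets us do the same with sets of slack one.

**Lemma 4** *Suppose that $M$ satisfies (4). Let $\mathcal T$ be admissible, and let $y\in\{0,1\}^{\mathcal L}$ be infeasible for $M$, with $\sigma_y(T)\le1$ for all $T\in\mathcal T$. Then there is a connected flat $S$ such that $\sigma_y(S)<0$ and $\mathcal T\cup\{S\}$ is admissible.*

**Proof.** Let $J$ be the union of the lines selected by $y$, so that $\sigma_y(Z)=r(Z)-|J\cap Z|$ for all $Z$. Choose a minimal $W\in\mathcal T\cup\{F\}$ for which $J\cap W$ is dependent. It is not a singleton, so it is a flat. The closure of a circuit in $J\cap W$ is a connected flat inside $W$ with negative slack. Let $S$ be a maximal connected flat inside $W$ with negative slack.

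Suppose that some $T\in\mathcal T$ crosses $S$. Then $T$ is not a singleton, so it is a connected flat. It meets $W$ and does not contain $W$, so $T\subsetneq W$. By the choice of $W$, the set $J\cap T$ is independent. Hence
$$\sigma_y(S\cap T)\ge0.$$
Next, $\operatorname{cl}(S\cup T)$ is a connected flat inside $W$ that strictly contains $S$. By the choice of $S$,
$$\sigma_y(S\cup T)\ge\sigma_y(\operatorname{cl}(S\cup T))\ge0.$$
Now (5) gives $\sigma_y(S)+\sigma_y(T)\ge1$. This is impossible, as $\sigma_y(S)\le-1$ and $\sigma_y(T)\le1$. □

## 4 The MP polytope

A blossom inequality (2) that is tight at a solution can only involve sets of slack at most one. These are exactly the sets that Lemma 4 can handle.

**Proposition 2** *Suppose that $M$ satisfies (4). For every line set $\mathcal L$ and every $w\in\mathbb R^{\mathcal L}$, there is an admissible family $\mathcal T$ such that*
$$\max\{w\cdot y:\ y\in X(\mathcal T)\}=\max\{w\cdot y:\ y\in\mathscr P_{M,\mathcal L}\}. \tag{6}$$

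**Proof.** There are finitely many admissible families, and for each of them the vectors $w$ satisfying (6) form a closed set. It therefore suffices to treat a dense set of vectors. We assume that $w$ takes distinct values on distinct 0–1 vectors.

Choose an admissible $\mathcal T$ that minimises the left-hand side of (6), and let $y^*$ be the maximiser in $X(\mathcal T)$. It is enough to show that $y^*$ is feasible for $M$. Put
$$\mathcal T^*=\{T\in\mathcal T:\ \sigma_{y^*}(T)\le1\}.$$
This family contains all singletons, so it is admissible.

Consider the description of $\operatorname{conv}X(\mathcal T)$ in Proposition 1. The point $y^*$ remains optimal if we keep only the inequalities that are tight at $y^*$. A tight rank inequality comes from a member of $\mathcal T^*$. In a tight inequality (2), the terms on the left are non-negative and sum to one, so $\mathcal Q\subseteq\mathcal T^*$. All the tight inequalities are thus valid for $X(\mathcal T^*)$. It follows that $y^*$ is the unique maximiser of $w$ in $X(\mathcal T^*)$.

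If $y^*$ were infeasible for $M$, Lemma 4 would give an admissible family $\mathcal T^*\cup\{S\}$ with
$$X(\mathcal T^*\cup\{S\})\subseteq X(\mathcal T^*)\setminus\{y^*\}.$$
Its optimal value would be less than $w\cdot y^*$, contrary to the choice of $\mathcal T$. □

The family in Proposition 2 must be allowed to depend on $w$.

**Example 1** The matroid $Y_4$ has rank four and seven elements. Its only non-spanning circuits are $H_1=\{g,a_1,a_2,a_3\}$ and $H_2=\{g,b_1,b_2,b_3\}$. They are the only crossing connected flats, and (4) reads $3+3\ge4+1+1$. Take the lines $\{a_1,a_2\}$ and $\{b_1,b_2\}$, and pair each of $a_3,b_3,g$ with a new coloop. Selecting the lines that meet $H_i$ is infeasible, but is allowed by every admissible family that omits $H_i$. No admissible family contains both $H_1$ and $H_2$.

We turn to the converse.

**Proposition 3** *If $M$ has a $Y_3$ minor, then there is an instance over $M$ in which the split closure of $\mathscr P_0$ is not the MP polytope.*

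**Proof.** Write the minor as $M/C\setminus D$ with $C$ independent, and let its triangles be $\{a,b,g\}$ and $\{c,d,g\}$. Take $\{a,b\}$ and $\{c,d\}$ as lines, and pair every other element with a new coloop.

Consider the face of the unit cube in which the lines meeting $C$ have value one and those meeting $D$ have value zero. Denote its points by $(\alpha,\beta,\gamma)$, the values of the lines containing $a$, $c$ and $g$. No two of these three lines can be selected together with $C$. Hence the MP polytope satisfies $\alpha+\beta+\gamma\le1$ on this face, and it does not contain $p=(\frac12,\frac12,\frac12)$.

Averaging the bases $\{a,b,c\}$ and $\{a,b,d\}$ of $Y_3$ shows that $(1,\frac12,0)\in\mathscr P_0$. By symmetry, $(\frac12,1,0)\in\mathscr P_0$. Averaging $\{g,a,c\}$ and $\{g,b,d\}$ shows that $(\frac12,\frac12,1)\in\mathscr P_0$. Since $\mathscr P_0$ is down-closed, it contains $p$ and the six points $p\pm\frac12h$ with
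$$h\in\{(1,0,-1),\ (0,1,-1),\ (0,0,1)\}.$$

Let $(\pi,\pi_0)$ be integral. If $p$ does not itself satisfy the corresponding disjunction, then $\pi\cdot p=\pi_0+\frac12$, so $\pi$ does not vanish on the three free coordinates. The three vectors $h$ are linearly independent, so one of them has $|\pi\cdot h|\ge1$. Both points $p\pm\frac12h$ then satisfy the disjunction, and $p$ is their midpoint. Thus $p$ lies in the split closure. □

We now have all the ingredients of our main result.

**Theorem 1** *For a loopless matroid $M$, the following are equivalent.*

1. *$M$ has no $M(K_4-e)$ minor.*
2. *$M$ satisfies (4).*
3. *In every instance over $M$, the MP polytope is described by (1) and the inequalities (2) for odd laminar families $\mathcal Q$ of connected flats and singletons.*
4. *In every instance over $M$, the rank relaxation has Chvátal rank at most one.*
5. *In every instance over $M$, the split closure of the rank relaxation is the MP polytope.*

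**Proof.** Lemma 3 gives $1\Rightarrow2$. Adding coloops preserves (4), because the only new connected flats are singletons. By Proposition 2, the MP polytope is then the intersection of the polytopes $\operatorname{conv}X(\mathcal T)$ over all admissible $\mathcal T$. Proposition 1 now gives $2\Rightarrow3$. The implications $3\Rightarrow4\Rightarrow5$ follow from Section 2.2, and $5\Rightarrow1$ is Proposition 3. □

The coloops cannot be dropped from conditions 3–5. For instance, $M(K_4)$ has a $Y_3$ minor. Yet for any partition of its own six elements into lines, the single cut $y(\mathcal L)\le1$ gives the integer hull.

A binary or ternary matroid with no $Y_3$ minor is laminar [11, Theorems 5.2 and 5.4]. For these matroids, which include the graphic ones, the theorem of [16] is therefore best possible.

**Corollary 1** *A loopless binary or ternary matroid satisfies the conditions of Theorem 1 if and only if it is laminar.*

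In general, however, the class is far larger than the class of laminar matroids, all of which are linear.

**Proposition 4** *For $n\ge6$, at least $2^{2^n/n^5}$ matroids on $\{1,\dots,n\}$ satisfy the conditions of Theorem 1. Among the matroids satisfying these conditions, the proportion that are linear tends to zero as $n\to\infty$.*

**Proof.** Let $k=\lfloor n/2\rfloor$. Choose greedily a maximal family $\mathcal H$ of $k$-sets, any two of which share at most $k-3$ elements. Each choice rules out
$$1+k(n-k)+\tbinom k2\tbinom{n-k}2\le n^4/2$$
sets, and $\binom nk\ge2^n/(2n)$. Hence $|\mathcal H|\ge2^n/n^5$.

Every subfamily of $\mathcal H$ is the family of circuit-hyperplanes of a sparse paving matroid of rank $k$, whose bases are all the other $k$-sets. In this matroid, the only connected flats that can cross are two circuit-hyperplanes $S,T$. For these, $r(S)+r(T)=2k-2$, whereas $r(S\cup T)+r(S\cap T)\le2k-3$. So (4) holds.

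Finally, Nelson [19] proved that, for $n\ge12$, at most $2^{n^3/4}$ matroids on $\{1,\dots,n\}$ are linear over some field. □

## 5 Separation and optimisation

As Proposition 4 shows, a matroid with no $Y_3$ minor can have exponentially many connected flats. At any given point, however, only polynomially many of them are relevant.

**Lemma 5** *Suppose that $M$ has no $Y_3$ minor and is given by an independence oracle. For rational $y\in\mathscr P_0$, the connected flats $S$ with $\sigma_y(S)<1$ can be listed in polynomial time.*

**Proof.** Cunningham's algorithm [5] takes a rational vector and, in polynomial time, either finds a violated inequality of the matroid polytope or writes the vector as a convex combination of incidence vectors of independent sets. Applied to $x^y$, it gives independent sets $I_1,\dots,I_m$ and weights $\lambda_1,\dots,\lambda_m$ with
$$\sigma_y(S)=\sum_{i=1}^m\lambda_i\,\bigl(r(S)-|I_i\cap S|\bigr)\qquad\forall\,S\subseteq F.$$
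The terms in parentheses are non-negative integers. If $\sigma_y(S)<1$, one of them must be zero.

By Lemma 2, a connected flat with $\sigma_y(S)<1$ is therefore the closure of a singleton or of some set $A_e(I_i)$. Each of these polynomially many closures is a connected flat, being the closure of an element or of a circuit. We compute them all and keep those with slack less than one. □

**Theorem 2** *For loopless matroids with no $M(K_4-e)$ minor, given by an independence oracle, the separation problem for $\mathscr P_{M,\mathcal L}$ and the weighted MP problem can be solved in polynomial time.*

**Proof.** We separate (1) using [5], so we may assume that $y\in\mathscr P_0$. Let $\mathcal D$ be the list from Lemma 5. Form the following families, adding all singletons to each:
$$
\begin{aligned}
\mathcal T_0&=\{T\in\mathcal D:\ \sigma_y(T)<\tfrac12\},\\
\mathcal T_S&=\{S\}\cup\{T\in\mathcal D:\ \sigma_y(T)<1-\sigma_y(S)\}\qquad(S\in\mathcal D,\ \sigma_y(S)\ge\tfrac12).
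\end{aligned}
$$
By (5), the slacks of two crossing connected flats sum to at least one. So all these families are admissible.

By Theorem 1, if $y\notin\mathscr P_{M,\mathcal L}$, then $y$ violates (2) for an odd family $\mathcal Q$ of connected flats and singletons. The slacks of its members sum to less than one. If some connected flat $S\in\mathcal Q$ has slack at least $\frac12$, then $\mathcal Q\subseteq\mathcal T_S$. Otherwise $\mathcal Q\subseteq\mathcal T_0$. By Proposition 1, a violated inequality is found with at most $|\mathcal D|+1$ minimum odd cut computations.

The result for weighted MP follows from the equivalence of separation and optimisation [13]. □

## 6 Higher Chvátal rank

One might hope that a few more rounds of cuts would suffice when every component of the matroid is a minor of $Y_3$, and so has at most five elements. We show that no fixed number does. The following lemma is in the spirit of the lower-bound techniques of Chvátal *et al.* [3] and Pokutta and Stauffer [21].

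**Lemma 6** *Let $P$ be a rational polytope, and let $p\in P_I$ be half-integral. Suppose that $p+\varepsilon h\in P_I$ for some $\varepsilon>0$. If $\lambda>0$ and $p+\lambda h\in P$, then $p+\frac\lambda3h\in P'$.*

**Proof.** Let $c$ be integral and put $\beta=\lfloor\max_{y\in P}c\cdot y\rfloor$. If $c\cdot h\le0$, then $c\cdot(p+\frac\lambda3h)\le c\cdot p\le\beta$.

If $c\cdot h>0$, then $\beta\ge c\cdot(p+\varepsilon h)>c\cdot p$. We therefore have both
$$\beta\ge c\cdot p+\tfrac12\qquad\text{and}\qquad\beta\ge c\cdot p+\lambda\,c\cdot h-1.$$
Twice the first inequality plus the second gives $\beta\ge c\cdot(p+\frac\lambda3h)$. □

**Theorem 3** *Let $\mathcal M$ be a class of matroids closed under isomorphism, minors and direct sums. If $Y_3\notin\mathcal M$, then $\mathscr P_0$ has Chvátal rank at most one for every loopless $M\in\mathcal M$ and every line set. If $Y_3\in\mathcal M$, then for each $n\ge1$ there is a matroid in $\mathcal M$, with a partition into $4n+1$ lines, for which $\mathscr P_0$ has Chvátal rank at least $\log_3(n+1)$.*

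**Proof.** The first statement follows from Theorem 1. For the second, we use lines $z_j,u_j,v_j$ for $j=1,\dots,n$, and $g_i$ for $i=0,\dots,n$. Each symbol also denotes the variable of that line, and labels its two elements. Let $M$ be the direct sum of:

- a triangle $N_0$ labelled $z_1,u_1,g_0$, and a triangle $N_n$ labelled $z_n,v_n,g_n$;
- for $0<i<n$, a copy $N_i$ of $Y_3$ with triangles $\{z_i,v_i,g_i\}$ and $\{z_{i+1},u_{i+1},g_i\}$;
- for each $j$, a parallel pair labelled $u_j,v_j$;
- for each $i$, a coloop labelled $g_i$.

Each label occurs twice. Each summand is a minor of $Y_3$, so $M\in\mathcal M$.

Let $p$ be the all-$\frac12$ vector, and let $h$ be the incidence vector of $\{g_0,\dots,g_n\}$. Then $p+\frac12h\in\mathscr P_0$, since on each summand the corresponding vector is the average of two independent sets. We claim that, for $\lambda\ge0$,
$$p+\lambda h\in\mathscr P_{M,\mathcal L}\quad\Longleftrightarrow\quad\lambda\le\frac1{2(n+1)}. \tag{7}$$

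In a feasible 0–1 solution we have $u_j+v_j\le1$, and hence $z_j+u_j+v_j-1\le z_ju_j+z_jv_j$. Independence in $N_i$ gives $z_iv_i+z_{i+1}u_{i+1}+g_i\le1$, where undefined terms are omitted. Summing, we obtain the valid inequality
$$\sum_{j=1}^n(z_j+u_j+v_j-1)+\sum_{i=0}^ng_i\le n+1.$$
At $p+\lambda h$, its left-hand side is $n+\frac12+(n+1)\lambda$. This proves the forward implication in (7).

For the reverse implication, define for $i=0,\dots,n$ the sets of lines
$$
\begin{aligned}
K_i&=\{z_1,\dots,z_n\}\cup\{u_j:j\le i\}\cup\{v_j:j>i\}\cup\{g_i\},\\
L_i&=\{v_j:j\le i\}\cup\{u_j:j>i\}\cup\{g_0,\dots,g_n\}.
\end{aligned}
$$
Each of them contains exactly one of $u_j,v_j$ for every $j$. For every $k$, each contains exactly one of the sets $\{z_k,v_k\}$, $\{z_{k+1},u_{k+1}\}$ and $\{g_k\}$ that are defined. The circuits of $N_k$ are the unions of two of these sets, so $K_i$ and $L_i$ are feasible. The average of their $2(n+1)$ incidence vectors is $p+\frac1{2(n+1)}h$. The MP polytope is down-closed, so (7) follows.

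By (7), Lemma 6 applies to $\mathscr P_0$ and to each of its successive closures. The $t$-th closure thus contains $p+\frac{1}{2\cdot3^t}h$. If that closure is the MP polytope, then (7) forces $3^t\ge n+1$. □

In particular, no class closed under minors and direct sums has maximum Chvátal rank two, three or any larger finite value. We do not know whether the logarithmic growth in Theorem 3 is the true order for direct sums of minors of $Y_3$.
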